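\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{restate}[1]{\par\bigskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\dt}{\mathrm{det}}

\title{Hidden Common Causes and the Logic of Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beckers has proposed a logic of causal discovery whose data say only which outcomes of an experiment are \emph{possible}. I determine exactly how large a hidden common cause such data can establish, for finite acyclic models (deterministic or not) whose exogenous variables are unobserved and whose graph is unknown. If each experiment sets at most $k$ variables, then every model has the same possible outcomes as a model in which no hidden variable has more than $2^{k+2}-3$ children. The second model may have additional edges between observed variables, but the bound depends neither on the number of those variables nor on their ranges. It is optimal for every $k$, already for binary variables. Thus the possible outcomes of single-variable experiments can establish a hidden common cause of five variables, and never one of six. Either of two kinds of further information removes the limit. For suitable models with $n$ observed variables, single-variable experiments establish a hidden variable with $\Omega(n/\log n)$ children if the probabilities of their outcomes are known, and one with $n/2$ children if their possible outcomes are supplemented with denials of actual causation.
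\end{abstract}

\noindent\textbf{Keywords:} nondeterminism; causal discovery; hidden common causes; actual causation

\section{Introduction}

\citet{B1} introduced \emph{Nondeterministic Structural Causal Models}, in which the parents of a variable fix a set of possible values for it. In \citep{B2} he used them to give a logical account of causal discovery. The data are statements that some outcome is possible in some experiment, and an exhaustive set of such statements determines a default model. His definition of actual causation is then motivated by the role that counterfactual information plays in learning a model. The account rests on two idealizations: the experimenter knows the values of all exogenous variables, and can intervene on any number of variables at once.

Here I ask what the logic can still discover when both are dropped. The exogenous variables then become hidden common causes, and a basic question is how many observed variables can be shown to share one. Call the largest number of children of a hidden variable the \emph{order} of a model. If the data are conditional independences, order two always suffices to explain them. This is Verma's projection theorem \citep[Sec.~2.6]{Pearl}. If the data are entire distributions, it does not suffice \citep{Evans}. Indeed, \citet{AWS} show that distributions under interventions on all sets of variables distinguish any two structures that differ in an edge between observed variables, or in which sets of these variables share a hidden cause. Possibilities have been used to refute particular structures on the basis of passive observation \citep{Fraser,Khanna,AWS2}, and experiments of bounded size have been studied in models without hidden common causes \citep{Shan}. To my knowledge, none of this work bounds the order that is needed to explain what is possible under experiments.

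The main result is a projection theorem for possibilities, with an exact constant. For finite acyclic models, the possible outcomes of all experiments on at most $k$ variables can always be explained by a model of order at most
\[
2^{k+2}-3,
\]
provided that this model is free to add edges between observed variables. No smaller number works. So whatever the true model is, establishing order $m$ from possibilities alone requires setting at least $\log_2(m+3)-2$ variables at once, and for some models the least such number is enough.

No such limit applies to probabilities, and none applies once statements of actual causation are admitted, even if all experiments set a single variable. The first fact locates a point at which logical and probabilistic discovery come apart. The second supports Beckers's view that actual causation has a function in learning a model, by exhibiting a conclusion that it delivers and that the possible outcomes of small experiments never do.

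Section~\ref{sec:models} fixes the framework and Section~\ref{sec:informal} explains the ideas. Section~\ref{sec:reach} states the main result. I then turn to probabilities (Sec.~\ref{sec:prob}) and to actual causation (Sec.~\ref{sec:ac}). The Appendix contains the proofs.

\section{Nondeterministic Causal Models with Hidden Contexts}\label{sec:models}

I follow \citet{B1}, and assume throughout that there are finitely many variables, each with a finite range.

\begin{definition}
A \emph{causal model} $M$ consists of a set $\U$ of exogenous variables, a set $\V$ of endogenous variables, a nonempty range $\R(X)$ for each variable, a directed acyclic graph on $\U\cup\V$ with no edge into $\U$, and for each $X\in\V$ a function $f_X$ that maps each setting $\vec{pa}_X$ of the parents of $X$ to a nonempty subset of $\R(X)$. The model is \emph{deterministic} if all these subsets are singletons.
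\end{definition}

A \emph{context} $\vec u$ is any assignment of values to $\U$, and a \emph{state} $\vec v$ is any assignment of values to $\V$. The pair $(\vec u,\vec v)$ is a \emph{solution} if the value of each $X\in\V$ belongs to $f_X(\vec{pa}_X)$. The model $M_{\vec Z\gets\vec z}$ results from replacing the equations for $\vec Z\subseteq\V$ by the constants $\vec z$. For convenience I allow a deterministic equation to ignore some of its parents. Deleting such idle edges changes no solution and cannot increase the order, which is defined as follows.

\begin{definition}
The \emph{order} of a model is the least $c\ge1$ such that every exogenous variable has at most $c$ children.
\end{definition}

\subsection{Experiments and Possibilities}

The $n=|\V|$ endogenous variables are observed. The exogenous variables are hidden: the experimenter does not know how many there are, what their ranges are, or which values they take.

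\begin{definition}
An \emph{experiment} of \emph{size} $|\vec Z|$ is an intervention $\vec Z\gets\vec z$. A state $\vec v$ is an \emph{outcome} of this experiment in $M$ if $(\vec u,\vec v)$ is a solution of $M_{\vec Z\gets\vec z}$ for some context $\vec u$. Two models with the same endogenous variables and endogenous ranges are \emph{$k$-equivalent} if each experiment of size at most $k$ has the same set of outcomes in both.
\end{definition}

The experiment of size zero is passive observation. To know a model up to $k$-equivalence is to have performed every experiment of size at most $k$, and to have seen every one of its outcomes. This is the exhaustivity assumption of \citet[Sec.~5]{B2}, applied to the experiments that are available.

In Beckers's language, $M\models[\vec Z\gets\vec z]\varphi$ holds iff every outcome of $\vec Z\gets\vec z$ satisfies the Boolean condition $\varphi$ on states \citep[Thm.~5]{B1}. Causal formulas are Boolean combinations of such statements. Hence two models are $k$-equivalent iff they satisfy the same causal formulas with interventions of size at most $k$, when formulas are evaluated relative to a model as a whole.

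\section{Informal Overview and Motivation}\label{sec:informal}

\begin{example}[\textbf{Lamps}]\label{ex:lamps}
A hidden switch $U$ controls $n$ lamps, so that $X_i=U$ for each $i$. The lamps are either all on or all off, and when we force some of them on or off the others continue to agree.
\end{example}

If we knew that no lamp affects another, their agreement would imply a cause common to all of them \citep[compare][]{SA}. But which variables affect which is part of what we have to discover. Passive observation cannot exclude that every lamp copies the first. Nor can experiments of size $k$ exclude that the switch controls only the first $2k+1$ lamps, and that every later lamp copies the majority of those.

This rival explanation works because the lamps display the hidden value many times over. In general the observed variables may reveal little about the context, and which of them reveal it may depend on the experiment. It would therefore be natural to expect that a well-chosen model forces a cause common to all its variables.

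What prevents this is an asymmetry in the data. A rival must avoid the impossible outcomes in \emph{every} context, but it has to produce each possible outcome in only \emph{one} context. So give the rival many small hidden causes, and let each of them propose a context of the true model. When the proposals are unanimous, the observed variables follow the proposal. When the proposals are in complete disarray, the variables follow a default rule that needs no hidden cause at all.

The difficulty lies between these extremes. Each variable sees only a few proposals, and if some variables follow the proposal while others follow the default, an impossible outcome may result. We can give each variable a numerical confidence in the proposal, so that any two confidences differ by at most one, as in the graded agreement of distributed computing \citep{FM}. But any fixed threshold of confidence can still split the variables into two camps.

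The solution is to let the threshold move. Whenever an earlier variable is seen to have followed the proposal rather than the default, later variables lower their threshold, and in the opposite case they raise it. Each step is half as large as the previous one. The first variable that makes its own choice thereby fixes the choices of all later ones, although they cannot tell which variable that was. An experiment of size $k$ can fake at most $k$ choices, so a number of confidence levels proportional to $2^k$ suffices. That many levels can be supplied by hidden causes with $O(2^k)$ children.

This bisection turns out to be unavoidable. Arranging the variables as a binary search tree forces every rival to carry it out.

\section{The Reach of Interventionist Possibilities}\label{sec:reach}

\subsection{Experiments of Unrestricted Size}

Hiding the context does not by itself make possibilities worse than probabilities at telling graphs apart.

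\begin{proposition}\label{pro:all}
Let $\G$ and $\HH$ be graphs with the same $n$ endogenous variables. The following are equivalent.
\begin{enumerate}
\item Every model with graph $\G$ is $n$-equivalent to a model with graph $\HH$.
\item Every edge of $\G$ between endogenous variables is in $\HH$, and every set of two or more endogenous variables with a common exogenous parent in $\G$ has one in $\HH$.
\end{enumerate}
\end{proposition}

The second condition is the criterion that \citet{AWS} obtained for interventional distributions. The proposition only adds that possible outcomes are enough to enforce it.

\subsection{Experiments of Bounded Size}

Bounding the size of experiments changes the situation. The following is the main result.

\begin{theorem}\label{thm:upper}
Let $k\ge0$. Every causal model $M$ is $k$-equivalent to a deterministic model $N$ of order at most $2^{k+2}-3$. Given any topological ordering of the endogenous variables of $M$, the model $N$ can be chosen to respect it.
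\end{theorem}

The last sentence means that knowing the temporal order of the variables does not lift the bound. The model $N$ may use an edge from every observed variable to every later one, and Example~\ref{ex:lamps} shows that some freedom to add edges is necessary. The proof uses only the way in which each observed variable responds to the earlier ones. It therefore applies equally if $M$ has further endogenous variables that are neither observed nor intervened on.

The matching example is built from binary strings. Write $w_i$ for the $i$th bit of $w$. If $s$ is a proper prefix of $w$, say that a variable $X_s$ \emph{points to} $w$ when $X_s=w_{|s|+1}$.

\begin{definition}\label{def:tree}
Let $T$ be a nonempty finite set of binary strings that is closed under prefixes. The \emph{search model} $M_T$ has one binary exogenous variable $U$, and for each $w\in T$ a binary endogenous variable with the equation
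\[
X_w=\begin{cases}
U & \text{if $X_s$ points to $w$ for every proper prefix $s$ of $w$},\\
1-w_1 & \text{otherwise.}
\end{cases}
\]
In the first case $w$ is \emph{active}. The value $1-w_1$ is the \emph{idle value} of $X_w$. The empty string $\varepsilon$ is always active.
\end{definition}

The hidden value is displayed along only one branch of the tree, and interventions select the branch.

\begin{example}[\textbf{Five Variables}]
Let $T=\{\varepsilon,0,1,01,10\}$ and $k=1$. Consider a deterministic rival, and let $r_w$ be the value it gives to $X_w$, in a fixed context, when $w$ is active. In the experiment $X_1\gets0$, the outcome $X_\varepsilon=1$ is always accompanied by $X_{10}=1$. So $r_\varepsilon\le r_{10}$. Three similar experiments complete the chain
\[
r_0\le r_{01}\le r_\varepsilon\le r_{10}\le r_1 .
\]
Moreover $r_0=1$ in some context, and $r_1=0$ in another. Lemma~\ref{lem:chain} shows that such a chain requires a hidden cause of all five variables.
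\end{example}

\begin{theorem}\label{thm:lower}
For all $k\ge0$ and $n\ge1$ there is a model with $n$ binary endogenous variables such that every model $k$-equivalent to it has order at least $\min(n,\,2^{k+2}-3)$.
\end{theorem}

Here the rival may be nondeterministic and may order the variables in any way. Say that experiments of size at most $k$ \emph{establish order $m$} in $M$ if every model $k$-equivalent to $M$ has order at least $m$. The two theorems together say exactly when this can happen.

\begin{corollary}\label{cor:exact}
Let $k\ge0$ and $1\le m\le n$. There is a model with $n$ endogenous variables in which experiments of size at most $k$ establish order $m$ iff $m\le2^{k+2}-3$.
\end{corollary}

For $k=0,1,2,3,4$ the limits are $1,5,13,29,61$. These are limits on what can be deduced. The rival of Theorem~\ref{thm:upper} has very many hidden variables, and one may well reject it on grounds of simplicity. But that rejection is then an additional assumption, which no record of possible outcomes of these experiments can replace.

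\section{Probabilities}\label{sec:prob}

A \emph{weighted model} is a causal model together with independent distributions of full support for its exogenous variables and, for each $X\in\V$ and each $\vec{pa}_X$, a distribution with support $f_X(\vec{pa}_X)$. It is thus a Causal Bayesian Network with hidden roots. Each experiment has a distribution over states, whose support is its set of outcomes. Two weighted models are \emph{$k$-equivalent in distribution} if these distributions agree for all experiments of size at most $k$.

\begin{theorem}\label{thm:prob}
Let $n\ge3$.
\begin{enumerate}
\item There is a weighted model with $n$ endogenous variables such that every weighted model that is $1$-equivalent to it in distribution has order at least $1+(n-2)/\log_2(n-1)$.
\item There is a weighted model with $n$ endogenous variables such that every weighted model that is $2$-equivalent to it in distribution has order $n$.
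\end{enumerate}
\end{theorem}

So Theorem~\ref{thm:upper} has no probabilistic analogue for any $k\ge1$. The reason is simple. Possibilities can show that one response of the model implies another. If the two responses also have equal probability, the implication becomes an equivalence. A rival can accommodate implications by using different levels of confidence, but equivalences leave it no such room.

\section{Actual Causation}\label{sec:ac}

There is also a way past the limit that involves no numbers. Let $(\vec u,\vec v)$ be a solution of $M$. The \emph{actualized refinement} $M^{(\vec u,\vec v)}$ agrees with $M$, except that each $f_X$ returns only the actual value of $X$ at the actual values of its parents. For distinct $X,Y\in\V$ with actual values $x$ and $y$, we say that $Y=y$ \emph{counterfactually depends} on $X=x$ in $(M,\vec u,\vec v)$ if, for some $x'$, the model $(M^{(\vec u,\vec v)})_{X\gets x'}$ has a solution with context $\vec u$ in which $Y\ne y$.

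\citet[Sec.~6]{B2} calls $X=x$ an actual cause of $Y=y$ if there is such dependence in some structural simplification of $(M,\vec u,\vec v)$. I need only two properties of this definition.

\begin{definition}
A definition of actual causation is \emph{standard} if, in every $(M,\vec u,\vec v)$, counterfactual dependence of $Y=y$ on $X=x$ implies that $X=x$ causes $Y=y$, and this in turn implies that $X$ is an ancestor of $Y$.
\end{definition}

Counterfactual dependence is itself standard \citep[Sec.~4.1]{B2}. So is Beckers's definition, because every setting is a structural simplification of itself, and simplifications only remove edges.

\begin{theorem}\label{thm:ac}
Fix a standard definition of actual causation. For every $m\ge2$ there is a model $M$ with $2m$ binary endogenous variables $Z_1,\dots,Z_m,X_1,\dots,X_m$ that satisfies
\begin{quote}
$(*)$\quad for each $j$, there is no solution in which the value of $Z_j$ causes the value of $X_j$,
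\end{quote}
and such that every model that is $1$-equivalent to $M$ and satisfies $(*)$ has order at least $m$.
\end{theorem}

The denials in $(*)$ concern only observed variables, in worlds where no intervention takes place. By Theorem~\ref{thm:upper}, this $M$ has a rival of order at most five that matches the possible outcomes of every single-variable experiment. Once $m>5$, every such rival must assert a case of actual causation that never occurs in $M$. Beckers proposes that statements of actual causation serve to test hypotheses that experiments have left standing. Theorems~\ref{thm:upper} and~\ref{thm:ac} exhibit one such hypothesis, namely that no hidden variable has more than five children. The possible outcomes of single-variable experiments refute it in no model at all, whereas denials of actual causation can complete its refutation.

\section{Conclusion}

When contexts are hidden and the graph is unknown, the possible outcomes of experiments on at most $k$ variables can establish a hidden common cause of $2^{k+2}-3$ variables and no more. Probabilities and statements of actual causation each escape this limit. Several questions remain. For single-variable experiments, the largest order that probabilities can establish lies between $\Omega(n/\log n)$ and $n$, and I do not know its rate of growth. Nor do I know a graphical criterion that does for $k$-equivalence what Proposition~\ref{pro:all} does for unrestricted experiments. Such a criterion would be a first step towards extending Beckers's default model to hidden contexts.

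\appendix
\section*{Appendix: Proofs}

\subsection*{Preliminaries}

The first tool is the method of response functions \citep{BP}. Given $M$, construct a deterministic model $M^{\dt}$ as follows. For each $X\in\V$, add an exogenous variable $U_X$ whose only child is $X$. Its values are the functions $g$ with $g(\vec{pa}_X)\in f_X(\vec{pa}_X)$ for all $\vec{pa}_X$, and the new equation for $X$ applies the value of $U_X$ to the old parents of $X$. I write $\omega$ for a context of a deterministic model.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item $M$ and $M^{\dt}$ have the same order, the same edges between endogenous variables, and the same outcomes in every experiment.
\item If $M$ is weighted, $M^{\dt}$ can be weighted so that every experiment has the same distribution in both.
\item Let $\omega$ be a context of $M^{\dt}$ that extends $\vec u$. Let $\vec v$ and $\vec v'$ be the states it produces without intervention and under $X\gets x'$. Then $(\vec u,\vec v)$ is a solution of $M$, and $(\vec u,\vec v')$ is a solution of $(M^{(\vec u,\vec v)})_{X\gets x'}$.
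\end{enumerate}
\end{lemma}

\begin{proof}
The added variables have one child each. A solution under an intervention consults at most one entry of each function $g$, and that entry can be any element of $f_X(\vec{pa}_X)$. This gives (1). For (2), draw all entries independently, each from the distribution that $M$ assigns to $X$ at $\vec{pa}_X$. For (3), each function in $\omega$ returns the actual value at the actual parent values, and so it also selects from the refined equation.
\end{proof}

I use the following fact repeatedly. If two experiments differ only in the value they assign to $X$, and they give $Y\ne X$ different sets of possible values, then $X$ is an ancestor of $Y$. Otherwise $Y$ would take the same value in both experiments in each context of $M^{\dt}$.

The second tool is a chain argument of the kind used in lower bounds for agreement \citep{FL}.

\begin{lemma}\label{lem:chain}
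Let $Y_1,\dots,Y_m$ be endogenous variables of a model. Let $r_1\le\dots\le r_m$ be functions from contexts to $\{0,1\}$, where $r_i$ depends only on the exogenous parents of $Y_i$. If $r_1(\omega)=1$ and $r_m(\omega')=0$ for some contexts $\omega$ and $\omega'$, then some exogenous variable is a parent of all of $Y_1,\dots,Y_m$.
\end{lemma}

\begin{proof}
Suppose not. Put $\omega^0=\omega$, and obtain $\omega^i$ from $\omega^{i-1}$ by giving every exogenous variable that is not a parent of $Y_i$ its value in $\omega'$. Then $\omega^m=\omega'$. If $r_i(\omega^{i-1})=1$ then $r_i(\omega^i)=1$, and so $r_{i+1}(\omega^i)=1$ when $i<m$. By induction $r_m(\omega')=1$, a contradiction.
\end{proof}

\subsection*{Experiments of Unrestricted Size}

\begin{restate}{Proposition \ref{pro:all}}
Every model with graph $\G$ is $n$-equivalent to a model with graph $\HH$ iff every edge of $\G$ between endogenous variables is in $\HH$, and every set of two or more endogenous variables with a common exogenous parent in $\G$ has one in $\HH$.
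\end{restate}

\begin{proof}
Suppose the graphical condition holds, and take a model with graph $\G$. An exogenous variable with just one child can be absorbed into that child's equation, by taking the union of the possible values over its range. One with no children can be dropped. Assign each remaining exogenous variable to an exogenous variable of $\HH$ whose children include its own. Let each exogenous variable of $\HH$ range over the tuples of values of those assigned to it. The old equations now define a model with graph $\HH$ that has the same outcomes.

For the converse, let all variables be binary. Suppose $X\to Y$ is an edge of $\G$ between endogenous variables. Take the model in which $Y=X$ and all other endogenous variables are $0$. Experiments that set every endogenous variable except $Y$ show that $X$ is a parent of $Y$ in every $n$-equivalent model.

Now suppose the members of $F\subseteq\V$, with $|F|=m\ge2$, have a common exogenous parent $U$ in $\G$. Take the model in which they all equal $U$ and all other endogenous variables are $0$. Let $N$ be an $n$-equivalent model with graph $\HH$, and list $F$ as $Y_1,\dots,Y_m$ in a topological order of $\HH$. In $N^{\dt}$, put $r_i(\omega)=1$ if the equation for $Y_i$ returns $0$ when all other endogenous variables are $0$, and $r_i(\omega)=0$ otherwise. The experiment that sets all endogenous variables except $Y_i$ to $0$ shows that $r_i$ takes both values. Consider next the experiment that sets all of them except $Y_i$ and $Y_{i+1}$ to $0$. Since $Y_{i+1}$ is not a parent of $Y_i$, a context with $r_i(\omega)=1$ produces $Y_i=0$. Every outcome has $Y_i=Y_{i+1}$, so $r_{i+1}(\omega)=1$. Lemma~\ref{lem:chain} gives a common exogenous parent of $F$. It has at least two children, so it belongs to $\HH$.
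\end{proof}

\subsection*{The Upper Bound}

\begin{restate}{Theorem \ref{thm:upper}}
Let $k\ge0$. Every causal model $M$ is $k$-equivalent to a deterministic model $N$ of order at most $2^{k+2}-3$. Given any topological ordering of the endogenous variables of $M$, the model $N$ can be chosen to respect it.
\end{restate}

\begin{proof}
Let $X_1,\dots,X_n$ be the given ordering, and put
\[
q=2^{k+1}-1,\qquad c=2q-1=2^{k+2}-3 .
\]
If $n\le c$, take $N=M^{\dt}$. So assume $n>c$. Write states as $x=(x_1,\dots,x_n)$, with prefixes $x_{<i}$ and $x_{\le i}$.

\medskip\noindent\textbf{Step 1: Strategies.}
A \emph{history} is a prefix of a state. A \emph{strategy} $\mu$ assigns a value in $\R(X_i)$ to each history of length $i-1$, for $i=1,\dots,n$. The set of \emph{deviations} of a state $x$ from $\mu$ is
\[
D(\mu,x)=\{i : x_i\ne\mu(x_{<i})\}.
\]
In a deterministic model that respects the ordering, each context determines a strategy. A state $x$ is an outcome of an experiment on the variables with indices in $I$ iff it has the prescribed values on $I$ and $D(\mu,x)\subseteq I$ for the strategy $\mu$ of some context.

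Let $\Lambda$ be the set of strategies of the contexts of $M^{\dt}$. A \emph{target} is a pair $(\lambda,y)$ of a strategy $\lambda\in\Lambda$ and a state $y$ with $|D(\lambda,y)|\le k$. The set of targets is finite and nonempty. By the previous paragraph, it suffices to construct $N$ with the following two properties.
\begin{description}
\item[Safety.] If $\mu$ is the strategy of a context of $N$ and $|D(\mu,x)|\le k$, then $D(\lambda,x)\subseteq D(\mu,x)$ for some $\lambda\in\Lambda$.
\item[Coverage.] For each target $(\lambda,y)$, some context of $N$ has a strategy $\mu$ with $D(\mu,y)=D(\lambda,y)$.
\end{description}
For experiments of size at most $k$, Safety makes every outcome in $N$ an outcome in $M$, and Coverage gives the converse.

\medskip\noindent\textbf{Step 2: The default strategy.}
The \emph{run} of $\lambda$ is the unique state with no deviations from $\lambda$. A history is \emph{natural} if it is a prefix of the run of some $\lambda\in\Lambda$. In particular the empty history is natural. For each natural history $g$, fix some $\lambda_g\in\Lambda$ whose run begins with $g$. Define the strategy $\delta$ by
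\[
\delta(h)=\lambda_g(h),\quad\text{where $g$ is the longest natural prefix of $h$.}
\]

\noindent\emph{Claim 1.} Let $x$ be a state and $D$ a set of indices. Suppose that for each $i\notin D$, either $x_{\le i}$ is natural or $x_i=\delta(x_{<i})$. Then $D(\lambda,x)\subseteq D$ for some $\lambda\in\Lambda$.

\smallskip
Let $g=x_{\le m}$ be the longest natural prefix of $x$. For $i\le m$ we have $x_i=\lambda_g(x_{<i})$, because the run of $\lambda_g$ begins with $g$. For $i>m$ the history $x_{\le i}$ is not natural, and the longest natural prefix of $x_{<i}$ is $g$. So if also $i\notin D$, then $x_i=\delta(x_{<i})=\lambda_g(x_{<i})$. Thus $\lambda_g$ proves the claim.

\medskip\noindent\textbf{Step 3: The hidden variables.}
For each set $B\subseteq\{1,\dots,n\}$ of size $c$, the model $N$ has an exogenous variable $U_B$. Its children are the $X_i$ with $i\in B$, and its range is the set of targets. There are no other exogenous variables, so $N$ has order $c$.

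Fix a context. A set $A$ of at most $q$ indices \emph{backs} a target $\tau$ if $U_B=\tau$ for every $B\supseteq A$. Call $\tau$ a \emph{candidate} of $i$ if some set containing $i$ backs $\tau$.

An index has at most one candidate. Indeed, suppose $A$ backs $\tau$, $A'$ backs $\tau'$, and both contain $i$. Then $|A\cup A'|\le2q-1=c$, so some $B$ contains both sets, and $\tau=U_B=\tau'$. If $i$ has the candidate $\tau$, define its \emph{confidence} as
\[
s_i=q-\min\{|A| : i\in A\text{ and $A$ backs }\tau\}\in\{0,\dots,q-1\}.
\]
Whether $i$ has a candidate, which one it has, and the value of $s_i$ are all determined by the variables $U_B$ with $i\in B$.

\smallskip
\noindent\emph{Claim 2.} If some index has the candidate $\tau$ with confidence at least $1$, then every index has the candidate $\tau$, and $|s_i-s_j|\le1$ for all $i,j$.

\smallskip
Suppose $i$ has the candidate $\tau$ with $s_i\ge1$, and let $A$ attain the minimum. For any $j$, the set $A\cup\{j\}$ has size at most $q-s_i+1\le q$ and backs $\tau$. So $j$ has the candidate $\tau$, and $s_j\ge s_i-1$. This inequality is trivial when $s_i=0$, so it holds for all pairs of indices. This proves the claim.

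\medskip\noindent\textbf{Step 4: The equations.}
For a target $\tau=(\lambda,y)$, put $p=\min(D(\lambda,y)\cup\{n\})$. Note that $y_{<p}$ is a prefix of the run of $\lambda$.

Let $x$ be a state that begins with $y_{\le p}$. Call a position $j>p$ \emph{contested} if $\lambda(x_{<j})\ne\delta(x_{<j})$. For $i>p$, compute a \emph{threshold} $\theta_i$ as follows. Start from $2^k$, and go in increasing order through the first $k$ contested positions before $i$, or through all of them if there are fewer. At the $t$th such position $j$, subtract $2^{k-t}$ if $x_j=\lambda(x_{<j})$, and add $2^{k-t}$ otherwise.

The number $\theta_i$ depends only on $\tau$ and $x_{<i}$. Each step exceeds the sum of all later steps by at least one, and all $k$ steps sum to $2^k-1$. Therefore:
\begin{description}
\item[(T1)] $\theta_i\ge1$, and $\theta_i\le q-1$ if fewer than $k$ additions were made.
\item[(T2)] Let $j$ be one of the first $k$ contested positions, and let $i>j$. If $x_j=\lambda(x_{<j})$ then $\theta_i\le\theta_j-1$. Otherwise $\theta_i\ge\theta_j+1$.
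\end{description}

The endogenous parents of $X_i$ in $N$ are $X_1,\dots,X_{i-1}$. Let $h$ be their values. If $i$ has no candidate, then $X_i=\delta(h)$. If $i$ has the candidate $(\lambda,y)$, with $p$ and $\theta_i$ as just defined, then:
\begin{enumerate}
\item[(a)] if $i\le p$ and $h=y_{<i}$, then $X_i=\lambda(h)$;
\item[(b)] if $i>p$ and $h$ begins with $y_{\le p}$, then $X_i=\lambda(h)$ when $s_i\ge\theta_i$, and $X_i=\delta(h)$ when $s_i<\theta_i$;
\item[(c)] in all other cases $X_i=\delta(h)$.
\end{enumerate}
By Step 3, this is a function of the parents of $X_i$.

\medskip\noindent\textbf{Step 5: Coverage.}
Given a target $(\lambda,y)$, take the context in which every $U_B$ equals this target, and let $\mu$ be its strategy. Every singleton backs the target, so $s_i=q-1$ for all $i$. For $i\le p$, rule (a) gives $\mu(y_{<i})=\lambda(y_{<i})$.

If there is an $i>p$, then $p<n$ and so $p\in D(\lambda,y)$. Along $y$, additions to the threshold occur only at positions in $D(\lambda,y)\setminus\{p\}$, of which there are at most $k-1$. By (T1) we have $\theta_i\le q-1=s_i$, and rule (b) gives $\mu(y_{<i})=\lambda(y_{<i})$. Hence $D(\mu,y)=D(\lambda,y)$.

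\medskip\noindent\textbf{Step 6: Safety.}
Fix any context, with strategy $\mu$, and a state $x$ such that $D=D(\mu,x)$ has at most $k$ elements. For $i\notin D$, the value $x_i$ is the one prescribed in Step 4. If rule (a) prescribes it, then $x_{\le i}$ is a prefix of the run of the candidate's strategy, and so is natural. Hence Claim 1 gives the required strategy, unless there is some $i_0\notin D$ at which rule (b) applies and prescribes a value different from $\delta(x_{<i_0})$.

Assume there is such an $i_0$, and let $(\lambda,y)$ be its candidate. Then $x$ begins with $y_{\le p}$, the position $i_0$ is contested, and $s_{i_0}\ge\theta_{i_0}\ge1$. By Claim 2, all indices have the candidate $(\lambda,y)$, and their confidences differ by at most one. Along $x$, rule (a) therefore applies at every $i\le p$, and rule (b) at every $i>p$.

Since $p<i_0\le n$, we have $x_p=y_p\ne\lambda(y_{<p})=\mu(x_{<p})$. So $p\in D$, and at most $k-1$ positions after $p$ lie in $D$. Let $j$ be the first contested position outside $D$. Then $j\le i_0$, and $j$ is one of the first $k$ contested positions.

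Suppose $s_j<\theta_j$. Then $j<i_0$ and $x_j=\delta(x_{<j})\ne\lambda(x_{<j})$. By (T2),
\[
s_{i_0}\le s_j+1\le\theta_j<\theta_{i_0},
\]
a contradiction. So $s_j\ge\theta_j$ and $x_j=\lambda(x_{<j})$. By (T2) again, every $i>j$ satisfies
\[
s_i\ge s_j-1\ge\theta_j-1\ge\theta_i .
\]

It follows that $x_i=\lambda(x_{<i})$ for every $i\notin D$. For $i\le p$ this is rule (a). For uncontested $i>p$ it holds because both options in rule (b) coincide. For contested $i\notin D$ it holds because $i\ge j$, so that $s_i\ge\theta_i$. Hence $D(\lambda,x)\subseteq D$, which proves Safety.
\end{proof}

\subsection*{The Lower Bound}

\begin{restate}{Theorem \ref{thm:lower}}
For all $k\ge0$ and $n\ge1$ there is a model with $n$ binary endogenous variables such that every model $k$-equivalent to it has order at least $\min(n,\,2^{k+2}-3)$.
\end{restate}

\begin{proof}
Put $m=\min(n,2^{k+2}-3)$. The case $m=1$ is trivial, so assume $m\ge2$ and hence $k\ge1$. The binary strings of length at most $k+1$, other than $0^{k+1}$ and $1^{k+1}$, form a prefix-closed set of size $2^{k+2}-3$. Choose a prefix-closed subset $T$ of size $m$. Let $M$ be the search model $M_T$, together with $n-m$ further binary variables whose equations are the constant $0$. Let $N$ be $k$-equivalent to $M$. By Lemma~\ref{lem:det} we may assume that $N$ is deterministic.

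\medskip\noindent\textbf{Step 1: $N$ respects the tree.}
Let $w\in T$ be nonempty, and let $s$ be $w$ without its last bit. Set $X_t$ to point to $w$ for every nonempty proper prefix $t$ of $s$, and set $X_s$ to either value. These two experiments have size $\max(1,|s|)\le k$. If $X_s$ points to $w$, then $X_w=w_1$ is possible in $M$, as the context $U=w_1$ shows. If not, then $X_w=1-w_1$ in every outcome. So $X_s$ is an ancestor of $X_w$ in $N$. By transitivity, $X_s$ is an ancestor of $X_w$ in $N$ whenever $s$ is a proper prefix of $w$.

\medskip\noindent\textbf{Step 2: Responses.}
Call two strings \emph{incomparable} if neither is a prefix of the other. A state \emph{probes} $w$ if $w$ is active in it, every $X_t$ with $t$ incomparable to $w$ has its idle value, and the $n-m$ further variables are $0$. By Step 1, no variable indexed by a proper extension of $w$ is a parent of $X_w$ in $N$. So all states that probe $w$ agree on the endogenous parents of $X_w$ in $N$. Let $r_w(\omega)$ be the value that the equation for $X_w$ in $N$ returns at these states in the context $\omega$. It depends only on the exogenous parents of $X_w$.

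Consider an experiment of size at most $k$ that sets only variables whose indices are comparable with $w$, and does not set $X_w$. Let $x$ be its outcome in the context $\omega$ of $N$. Then $x$ is also its outcome in some context $U=a$ of $M$. If $w$ is active in $x$, then every string incomparable with $w$ is inactive, and so $x$ probes $w$. Thus
\begin{equation}\label{eq:probe}
\text{if $w$ is active in $x$, then } r_w(\omega)=x_w=a .
\end{equation}

\medskip\noindent\textbf{Step 3: The chain.}
Let $s$ be a proper prefix of $w\in T$, and put $b=w_{|s|+1}$. Set $X_t$ to point to $w$ for every proper prefix $t\ne s$ of $w$. This experiment has size $|w|-1\le k$. Given $\omega$, let $x$ and $a$ be as in Step 2. The string $s$ is active in $x$, so $r_s(\omega)=x_s=a$ by \eqref{eq:probe}. If $a=b$ then $w$ is active as well, so $r_w(\omega)=b$. Hence
\begin{equation}\label{eq:imp}
r_s(\omega)=b\quad\text{implies}\quad r_w(\omega)=b .
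\end{equation}

Order $T$ as a binary search tree: each string $s$ comes after all strings beginning with $s0$ and before all strings beginning with $s1$. Two consecutive strings are comparable, since the longest common prefix of two incomparable strings lies between them. So \eqref{eq:imp} shows that $r_w(\omega)$ is nondecreasing in $w$ along this order, for every $\omega$.

The first string of $T$ has the form $0^\ell$, and $\ell\le k$ by the choice of $T$. Set the $\ell$ variables indexed by its proper prefixes to $0$. In $M$ this experiment has an outcome with $X_{0^\ell}=1$, so by \eqref{eq:probe} we have $r_{0^\ell}(\omega)=1$ for some $\omega$. Symmetrically, the last string has the form $1^{\ell'}$ with $\ell'\le k$, and $r_{1^{\ell'}}(\omega')=0$ for some $\omega'$. By Lemma~\ref{lem:chain}, some exogenous variable of $N$ is a parent of all $m$ variables $X_w$.
\end{proof}

\subsection*{Probabilities}

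\begin{restate}{Theorem \ref{thm:prob}}
Let $n\ge3$. (1) There is a weighted model with $n$ endogenous variables such that every weighted model that is $1$-equivalent to it in distribution has order at least $1+(n-2)/\log_2(n-1)$. (2) There is one such that every weighted model that is $2$-equivalent to it in distribution has order $n$.
\end{restate}

\begin{proof}
In both parts, Lemma~\ref{lem:det} lets us assume that the rival $N$ is deterministic. All its contexts have positive probability. So if one set of contexts contains another and their probabilities are equal, the sets are equal.

\medskip\noindent\textbf{Part 1.}
Put $m=n-1$. Let $U$ be uniform on $\{2,\dots,n\}$ and let $X_1=U$. For $j\ge2$, let $X_j=1$ if both $X_1=j$ and $U=j$, and $X_j=0$ otherwise.

Comparing the experiments $X_1\gets j$ and $X_1\gets l$, for $l\ne j$, shows that $X_1$ is an ancestor of every other $X_j$ in $N$. So the equation for $X_1$ is a function $\sigma(\omega)$ of the context. Let $F_j$ be the set of contexts in which the equation for $X_j$ returns $1$ when $X_1=j$ and all remaining endogenous variables are $0$. Passive observation gives $\{\sigma=j\}\subseteq F_j$ and $\Pr(\sigma=j)=1/m$. The experiment $X_1\gets j$ gives $\Pr(F_j)=1/m$. Hence $F_j=\{\sigma=j\}$, and the $m$ sets $F_j$ are pairwise disjoint.

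Membership in $F_j$ depends only on the set $P_j$ of exogenous parents of $X_j$. For distinct $j,l\ge2$, let $E_{jl}$ be the set of contexts that agree on $P_j\cap P_l$ with some member of $F_j$. The sets $E_{jl}$ and $E_{lj}$ are disjoint. For if a member of $F_j$ and a member of $F_l$ agreed on $P_j\cap P_l$, we could combine the first on $P_j$ with the second elsewhere and obtain a member of $F_j\cap F_l$. Therefore
\[
\Pr(E_{jl})\Pr(E_{lj})\le\tfrac14 .
\]
In particular $P_j\cap P_l$ is nonempty, so the order $c$ of $N$ is at least $2$.

I use the following case of the inequality of \citet{Finner}. Suppose each of finitely many events is determined by a specified subset of a family of independent variables, and each variable belongs to at most $d$ of these subsets. Then the probability of the intersection of the events, raised to the power $d$, is at most the product of their probabilities.

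For fixed $j$, each exogenous variable lies in at most $c-1$ of the sets $P_j\cap P_l$, and $F_j\subseteq\bigcap_{l\ne j}E_{jl}$. Hence $m^{-(c-1)}\le\prod_{l\ne j}\Pr(E_{jl})$. Multiplying over $j$ gives
\[
m^{-(c-1)m}\le4^{-m(m-1)/2},
\]
that is, $(c-1)\log_2m\ge m-1$.

\medskip\noindent\textbf{Part 2.}
Let $U$ be a fair bit. Let $X_1=U$, with range $\{0,1,\#\}$. Let $X_2=\#$ if $X_1=\#$ and $X_2=U$ otherwise, with range $\{0,1,\#,3,\dots,n\}$. For $j\ge3$, let $X_j=U$ if $X_2=j$, and $X_j=0$ otherwise.

The experiments $X_1\gets\#$ and $X_1\gets0$ show that $X_1$ is an ancestor of $X_2$ in $N$. The experiments $X_2\gets j$ and $X_2\gets0$ show that $X_2$ is an ancestor of each $X_j$ with $j\ge3$. So $X_1$ has no endogenous parent, and $X_2$ has none other than $X_1$.

Let $r_1(\omega)$ indicate that the equation for $X_1$ returns $1$. Let $r_2(\omega)$ indicate that the equation for $X_2$ returns $1$ when $X_1=1$. For $j\ge3$, let $r_j(\omega)$ indicate that the equation for $X_j$ returns $1$ when $X_1=1$, $X_2=j$, and all remaining endogenous variables are $0$.

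Passive observation gives $\Pr(r_1=1)=1/2$ and $r_1\le r_2$. The experiment $X_2\gets j$ gives $r_1\le r_j$. The experiment $X_1\gets1$ gives $\Pr(r_2=1)=1/2$, and the experiment $(X_1\gets1,X_2\gets j)$ gives $\Pr(r_j=1)=1/2$. So $r_1=r_2=\dots=r_n$, and this function is not constant. By Lemma~\ref{lem:chain}, all $n$ variables have a common exogenous parent.
\end{proof}

\subsection*{Actual Causation}

\begin{restate}{Theorem \ref{thm:ac}}
Fix a standard definition of actual causation. For every $m\ge2$ there is a model $M$ with $2m$ binary endogenous variables that satisfies $(*)$, and such that every model that is $1$-equivalent to $M$ and satisfies $(*)$ has order at least $m$.
\end{restate}

\begin{proof}
Let $U$ be binary. Let each $Z_j$ have no parents and the equation $Z_j=0$. Let $X_j=U$ if $Z_l=0$ for all $l\ne j$, and $X_j=0$ otherwise, the parents of $X_j$ being $U$ and the $Z_l$ with $l\ne j$. Then $Z_j$ is not an ancestor of $X_j$, so $M$ satisfies $(*)$.

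Let $N$ be $1$-equivalent to $M$ and satisfy $(*)$, and let $\omega$ be a context of $N^{\dt}$. Without intervention, $\omega$ produces a state $\vec v$ in which all $Z_l$ are $0$ and all $X_l$ have a common value $\sigma(\omega)$. The function $\sigma$ takes both values.

Under $Z_j\gets1$, the context $\omega$ produces a state in which all endogenous variables other than $Z_j$ and $X_j$ are $0$. The value $r_j(\omega)$ of $X_j$ in that state therefore depends only on the exogenous parents of $X_j$.

Suppose $r_j(\omega)\ne\sigma(\omega)$, and let $\vec u$ be the context of $N$ that $\omega$ extends. By part (3) of Lemma~\ref{lem:det}, $X_j=\sigma(\omega)$ counterfactually depends on $Z_j=0$ in $(N,\vec u,\vec v)$. Since the definition is standard, $Z_j=0$ causes $X_j=\sigma(\omega)$ there, contrary to $(*)$. Hence $r_1=\dots=r_m=\sigma$. By Lemma~\ref{lem:chain}, $N^{\dt}$ has order at least $m$, and so does $N$.
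\end{proof}

\end{document}
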